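# Chance-constrained probability measure optimization under small Wasserstein ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of the uncertainty is known, an optimal probabilistic decision under a chance constraint needs at most two points, and often only one. Does this survive a small error in the distribution? We show that it does not. The chance constraint is imposed on a $q$-Wasserstein ball of radius $\theta$, and the resulting increase of the optimal cost is studied as $\theta\to0$. We assume a continuous, compactly supported nominal density, a nondegenerate interior nominal solution, and a regular constraint boundary. For $k\ge2$, the best decision with $k$ points pays an increase of exact order $(\theta^q/k)^{1/(q+1)}+\theta^{2q/(2q+1)}$. For $q=1$, unrestricted randomization therefore lowers the order from $\theta^{1/2}$ to $\theta^{2/3}$. For $q>1$ we identify the sharp constant. With at most $2q+1$ decision variables, it is the value of a finite-dimensional convex program, and an optimal limiting randomization is explicit. For $q=2$, a Gaussian randomization is within $2.1\%$ of the sharp constant in every dimension. Finally, we consider nonlinear feedback control with Gaussian disturbances added to unconstrained inputs, with $q=1$. Under a binding, strictly feasible chance constraint and regularity conditions on the cost, every deterministic policy pays at least order $\theta^{1/2}$, while a probabilistic policy pays at most order $\theta^{2/3}$.

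## 1. Introduction

A chance constraint asks that a decision be safe with a prescribed probability. A *deterministic decision* is one point of the decision set. A *probabilistic decision* is a probability measure from which a point is drawn at each trial. Shen et al. [1] formulated the choice of this measure as Chance-Constrained Probability Measure Optimization (CCPMO). They proved that two points suffice, and that one suffices when the deterministic optimal cost is convex in the violation level. Related mixed strategies for control appear in [2]. In Markov decision processes with atomless initial and transition laws, deterministic policies suffice [3]. These results suggest that randomization has a limited role.

All of them take the distribution of the uncertainty to be exact. A standard way to allow for model error is to impose the constraint on a Wasserstein ball. Worst-case probabilities over such balls are characterized in [4, 5], exact reformulations are given in [6, 7], and consistency is studied in [8]. These works concern deterministic decisions. For a smooth boundary, the formulas of [4, 5] imply that a ball of order $q$ and radius $\theta$ raises the violation probability by order $\theta^{q/(q+1)}$.

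Randomization is known to help against ambiguity in some problems, notably discrete ones [9, 10]. In machine learning, injected noise certifies robustness to input perturbations [11], to Wasserstein shifts [12], and to attacks on policies [13]. The certificate of [12] is the closest predecessor of our upper bounds. For a fixed smooth loss, the first-order effect of a Wasserstein ball is a gradient norm [14, 15]. To our knowledge, the best order attainable by probabilistic decisions under a chance constraint has not been determined, nor has the measure that attains it. This requires a lower bound for all measures, and an expansion for losses that become discontinuous as $\theta\to0$.

The main contribution of this paper is to determine both for nondegenerate problems. The specific contributions are: (a) the exact order of the price of robustness for decisions with $k$ points, for a nondegenerate interior solution with a regular boundary (Section 3); (b) under the same assumptions and for $q>1$, the sharp constant and a limit problem for the optimal measure (Section 4.1); (c) an explicit solution of that problem in dimension at most $2q+1$, with a Gaussian approximation in all dimensions (Section 4.2); (d) a separation between deterministic and probabilistic feedback for systems with Gaussian input disturbances, without regularity of the dynamics or the safe set (Section 5).

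## 2. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact, let $J:\mathcal X\to\mathbb R$ be continuous, and let $\alpha\in(0,1)$. Let $h_1,\dots,h_m\in C^1(\mathbb R^n\times\mathbb R^s)$ and $\bar h=\max_jh_j$. The nominal distribution $P_0$ of the uncertainty $\xi$ has a continuous density $p$ on $\mathbb R^s$ with compact support $\Xi$. The safe set of $x$ and its nominal probability are
$$A(x)=\{\xi:\bar h(x,\xi)\le0\},\qquad \mathbb P(x)=P_0(A(x)).$$

Fix $q\in[1,\infty)$ and let $q'$ be its conjugate exponent. The Wasserstein distance $W_q(P_0,Q)$ is the least value of $(\mathbb E|\xi'-\xi|^q)^{1/q}$ over couplings with $\xi\sim P_0$ and $\xi'\sim Q$. The norm is Euclidean. Let $\mathbb B_\theta$ be the set of distributions $Q$ on $\mathbb R^s$ with $W_q(P_0,Q)\le\theta$.

### 2.1 Deterministic decision-making

The deterministic problem is
$$\inf_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad Q(A(x))\ge1-\alpha\quad\forall Q\in\mathbb B_\theta.$$

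**Example 1.** Let $\mathcal X=[0,1]$, $J(x)=x$, $h(x,\xi)=\xi-x$, $p(\xi)=(1-|\xi|)_+$, $\alpha=0.02$ and $q=1$. The nominal violation probability $(1-x)^2/2$ is convex, so randomization is useless when $\theta=0$. The nominal solution is $x=0.8$.

Now let $0<\theta\le10^{-3}$. The decision $0.8+D$ is feasible exactly when moving the mass of $(0.8,0.8+D]$ to its right endpoint costs at least $\theta$:
$$D^2/10-D^3/6\ge\theta.\tag{1}$$
Hence the extra cost is at least $\sqrt{10\theta}$.

Instead, draw $x$ uniformly from $[\bar x-b,\bar x+b]\subset\mathcal X$. The probability of violation given $\xi$ is then Lipschitz in $\xi$ with constant $1/(2b)$. The worst-case violation probability is at most
$$\tfrac12\big((1-\bar x)^2+b^2/3\big)+\theta/(2b).$$
Taking $b=(3\theta/2)^{1/3}$ gives a feasible decision with extra cost
$$0.2-\sqrt{0.04-(3\theta/2)^{2/3}}=O(\theta^{2/3}).\tag{2}$$

**Remark 1.** This gain does not come from mixing a safe decision with a risky one. Every point that is used has nominal violation probability $\alpha+O(\theta^{1/3})$.

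### 2.2 Probabilistic decision-making under ambiguity

Let $M(\mathcal X)$ be the set of Borel probability measures on $\mathcal X$. As in [1], the decision is drawn independently of $\xi$. The *failure profile* of $\mu\in M(\mathcal X)$ is
$$f_\mu(\xi)=\mu\{x:\bar h(x,\xi)>0\}.$$
We study
$$\inf_{\mu\in M(\mathcal X)}\int J\,d\mu\quad\text{s.t.}\quad\int f_\mu\,dQ\le\alpha\quad\forall Q\in\mathbb B_\theta.\tag{$P_{\alpha,\theta}$}$$
Thus the worst distribution may depend on $\mu$, but not on the point drawn.

For $\theta=0$ this is CCPMO, whose value we denote by $\mathcal J^*_\alpha$. The *excess cost* of $\mu$ is $\int J\,d\mu-\mathcal J^*_\alpha$. The *price of robustness* $\Delta_k(\theta)$ is the infimum of the excess cost over feasible measures with at most $k$ points. For $\Delta_\infty(\theta)$, all feasible measures are allowed.

Define the nominal slack and the worst-case loss by
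$$g(\mu)=\int\mathbb P\,d\mu-(1-\alpha),\qquad R_\theta(\mu)=\sup_{Q\in\mathbb B_\theta}\int f_\mu\,d(Q-P_0).$$
The functional $R_\theta$ is nonnegative and convex. A measure $\mu$ is feasible if and only if $g(\mu)\ge R_\theta(\mu)$.

## 3. Price of robustness and number of points

Our first assumption says that the nominal one- or two-point solution is unique, interior and nondegenerate.

**Assumption 1.** There is $\lambda>0$ such that $L=J-\lambda(\mathbb P-1+\alpha)$ has exactly $r\in\{1,2\}$ global minimizers $x^1,\dots,x^r$ on $\mathcal X$. They are interior points, $J$ and $\mathbb P$ are $C^2$ near them, and $H_i=\nabla^2L(x^i)\succ0$. If $r=1$, then $\mathbb P(x^1)=1-\alpha$ and $\nabla\mathbb P(x^1)\ne0$. If $r=2$, then $\mathbb P(x^1)>1-\alpha>\mathbb P(x^2)$.

Let $\pi$ be the probability vector with $\sum_i\pi_i\mathbb P(x^i)=1-\alpha$. Since $\int J\,d\mu=\int L\,d\mu+\lambda g(\mu)$, the measure $\sum_i\pi_i\delta_{x^i}$ solves the nominal problem and $\min L=\mathcal J^*_\alpha$. With $\ell=L-\mathcal J^*_\alpha\ge0$, we obtain
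$$\int J\,d\mu-\mathcal J^*_\alpha=\int\ell\,d\mu+\lambda g(\mu).\tag{3}$$

Let $\sigma$ be $(s-1)$-dimensional Hausdorff measure. The faces of the nominal safe sets are
$$S_{ij}=\{\xi\in\Xi:h_j(x^i,\xi)=\bar h(x^i,\xi)=0\}.$$

**Assumption 2.** Both $\nabla_\xi h_j(x^i,\xi)$ and $\nabla_xh_j(x^i,\xi)$ are nonzero for $\xi\in S_{ij}$. Faces with different index pairs intersect in $\sigma$-null sets, and $\sum_{i,j}\int_{S_{ij}}p\,d\sigma>0$.

No convexity is assumed, and the safe sets may have corners.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $1\le q<\infty$. There are $c,C,\theta_0>0$ such that, for all $0<\theta\le\theta_0$ and all $r\le k\le\infty$,*
$$c\le\frac{\Delta_k(\theta)}{(\theta^q/k)^{1/(q+1)}+\theta^{2q/(2q+1)}}\le C.$$

The proof is in Appendix B, with preparations in Appendix A. The idea is as follows. The failure profile of a single point has a jump. Moving a layer of thickness $\delta$ across the jump uses a transport budget of order $\delta^{q+1}$ and adds risk of order $\delta$. Spreading the decision over a width $w$ costs order $w^2$ and reduces the added risk to order $\theta w^{-1/q}$. These two terms balance at
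$$w=\theta^{q/(2q+1)},\tag{4}$$
and $w$ denotes this number from now on. To show that no other measure does better, we perturb $p$ within a distance of order $w$ from the faces.

**Corollary 1.** *Under Assumptions 1–2, $\Delta_k(\theta)/\Delta_\infty(\theta)\to\infty$ as $\theta\to0$ for every fixed finite $k\ge r$. A number of points of order $\theta^{-q/(2q+1)}$ is necessary and sufficient to come within a constant factor of $\Delta_\infty(\theta)$.*

This follows by comparing the two terms in Theorem 1. So the two-point reduction fails at every sufficiently small positive radius. When $r=1$, randomization has no nominal value, yet it lowers the order of the price.

**Remark 2.** The ball may be centered at any $\hat P$, such as an empirical distribution, with $W_q(\hat P,P_0)\le\eta\theta$ for a fixed $\eta<1$. It then lies between $\mathbb B_{(1-\eta)\theta}$ and $\mathbb B_{(1+\eta)\theta}$, so the orders are unchanged. If $\eta\to0$, the sharp constant below is also unchanged.

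## 4. Problem Reduction

### 4.1 The limit problem

For $\xi\in S_{ij}$ put
$$a_{ij}(\xi)=\nabla_xh_j(x^i,\xi)\big/|\nabla_\xi h_j(x^i,\xi)|.$$
To first order, replacing $x^i$ by $x^i+wz$ moves the face inward by $w\,a_{ij}(\xi)^\top z$.

Let $\nu=(\nu_1,\dots,\nu_r)$ be probability measures on $\mathbb R^n$. Write $\rho[\nu_i,a]$ for the density of $a^\top Z$ when $Z\sim\nu_i$. Its norm is taken to be infinite if there is no density. Define
$$\mathcal E(\nu)=\Big(\sum_{i,j}\pi_i^{q'}\int_{S_{ij}}\big\|\rho[\nu_i,a_{ij}(\xi)]\big\|_{q'}^{q'}\,p\,d\sigma\Big)^{1/q'}.$$
For $q=1$, this means the essential supremum of $\pi_i\|\rho[\nu_i,a_{ij}(\xi)]\|_\infty$ with respect to $p\,d\sigma$. The limit problem is
$$C_q=\min_\nu F(\nu),\qquad F(\nu)=\sum_i\frac{\pi_i}2\int z^\top H_iz\,d\nu_i+\lambda\mathcal E(\nu).\tag{5}$$
Lemma 2 shows that the minimum is attained and that $0<C_q<\infty$.

To *rescale* a measure $\mu$, condition it on $x^i$ being the nearest of $x^1,\dots,x^r$, with ties going to $x^1$. Then take the law of $(x-x^i)/w$, for each $i$.

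**Theorem 2.** *Suppose Assumptions 1–2 hold and $1<q<\infty$. Then, as $\theta\to0$,*
$$\Delta_\infty(\theta)=(C_q+o(1))\,\theta^{2q/(2q+1)}.$$
*If feasible measures $\mu_\theta$ have excess cost $(C_q+o(1))w^2$, their rescalings are tight as $\theta\to0$, and every weak limit point minimizes $F$.*

The proof is in Appendix C. For $q=1$ we prove $\liminf\Delta_\infty(\theta)/\theta^{2/3}\ge C_1$, but we do not claim equality in general.

### 4.2 Explicit solution

Let $\rho_q$ be the probability density proportional to $(2q+1-t^2)_+^{q-1}$. It has variance one. Put $\kappa_q=\|\rho_q\|_{q'}$, and consider the following problem over covariance matrices:
$$\hat C_q=\min_{\Sigma_i\succeq0}\ \sum_i\frac{\pi_i}2\operatorname{tr}(H_i\Sigma_i)+\lambda\kappa_q\Big(\sum_{i,j}\pi_i^{q'}\int_{S_{ij}}(a_{ij}^\top\Sigma_ia_{ij})^{-q'/(2q)}p\,d\sigma\Big)^{1/q'}.\tag{6}$$

For an integer $e<2q+1$, let $Y_e\in\mathbb R^e$ have density proportional to $(2q+1-|y|^2)^{q-(e+1)/2}$ on the ball $|y|^2<2q+1$. For $e=2q+1$, let $Y_e$ be uniform on the boundary of that ball.

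**Theorem 3.** *Suppose Assumptions 1–2 hold and $1<q<\infty$. Problem (6) is convex and has a solution $(\Sigma_i)$.*

*(a) Suppose $e_i=\operatorname{rank}\Sigma_i\le2q+1$ for all $i$, which is automatic if $n\le2q+1$. Then $C_q=\hat C_q$. The laws of $Z_i=B_iY_{e_i}$, where $B_i\in\mathbb R^{n\times e_i}$ and $B_iB_i^\top=\Sigma_i$, minimize $F$. For every minimizer $\nu$, the density $\rho[\nu_i,a_{ij}(\xi)]$ is a dilation of $\rho_q$ for $p\,d\sigma$-almost every $\xi\in S_{ij}$.*

*(b) Let $\gamma_q$ be the $L^{q'}$ norm of the standard normal density divided by $\kappa_q$, and put $\tau_q=\gamma_q^{2q/(2q+1)}$. In every dimension,*
$$\hat C_q\le C_q\le\tau_q\hat C_q.$$
*The upper bound is the value of $F$ at $\nu_i=\mathcal N(0,\tau_q\Sigma_i)$. For $q=2$, $\tau_2=\big(5\sqrt5/(6\sqrt\pi)\big)^{2/5}<1.021$.*

The proof is in Appendix D. It uses a classical one-dimensional inequality [16, 17]. Attaining such an inequality in all directions at once with an ellipsoidal law is an idea from the study of anisotropic interaction energies [18].

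**Remark 3.** For $q=2$, $\rho_q$ is the Epanechnikov kernel. In case (a), let $b=\nabla_xh_j(x^i,\xi)$ and suppose $\varepsilon=w\sqrt{5b^\top\Sigma_ib}>0$. The linearized constraint $y+wb^\top Z_i\le0$ holds with probability
$$\frac12-\frac34\,\frac y\varepsilon+\frac14\Big(\frac y\varepsilon\Big)^3,\qquad|y|\le\varepsilon.$$
This is the cubic that [1] suggests as a numerical smoothing of the indicator function. Here it is the success profile of the optimal limiting decision.

### 4.3 Proposed algorithm

**Algorithm 1** (for $q>1$ and a tolerance $\eta>0$).

1. Solve the nominal problem to obtain $x^i$, $\pi_i$, $\lambda$ and $H_i$.
2. Solve (6). Take $\nu$ from Theorem 3(a) if it applies, and from Theorem 3(b) otherwise.
3. Truncate, mollify and center the $\nu_i$ so that they have continuous, compactly supported densities and $F$ rises by at most $\eta$.
4. Form the mixture of the laws of $x^i+wZ_i$, with $Z_i\sim\nu_i$ and weights $\pi_i$. Shift its center ($r=1$) or adjust its weights ($r=2$) so that $g(\mu)=(\mathcal E(\nu)+\eta)w^2$.
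5. Draw the decision from $\mu$ at each trial.

Appendix C shows that $\mu$ is feasible for all sufficiently small $\theta$, with excess cost $(F(\nu)+\lambda\eta+o(1))w^2$. The threshold on $\theta$ is not explicit.

## 5. Probabilistic feedback policies

This section has its own setting and does not use Assumptions 1–2. Consider
$$y_{t+1}=G_t(y_t,u_t+\xi_t),\qquad t=0,\dots,T-1,$$
with a given initial state, Borel maps $G_t$ and unconstrained inputs $u_t$. The nominal law of $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathbb R^s$ is $P_0=\mathcal N(0,I)$. A violation occurs if the state trajectory $y$ lies outside a given Borel set.

A deterministic policy is a sequence of Borel maps from state histories to inputs. A probabilistic policy may also use a random seed that is independent of $\xi$. The cost is the nominal expectation of a Borel function $\mathcal C(y,u)\ge0$. Let $\mathcal J^*_\beta$ be the infimum of the cost over probabilistic policies with nominal violation probability at most $\beta$.

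Take $q=1$. A policy is *$\theta$-feasible* if its violation probability is at most $\alpha$ under every $Q\in\mathbb B_\theta$.

**Assumption 3.** The function $\mathcal C$ is $C^2$ in $u$, with a uniformly bounded Hessian. The nominal problem at level $\alpha$ has a minimizing sequence of policies along which $\mathbb E\,\mathcal C^2$ is bounded. Some policy with $\mathbb E\,\mathcal C^2<\infty$ has nominal violation probability $\alpha_0<\alpha$. The constraint is binding, that is, $\mathcal J^*_\alpha>\mathcal J^*_1$.

The moment conditions are automatic if $\mathcal C$ is bounded.

**Theorem 4.** *Suppose Assumption 3 holds. There are $c,C,\theta_0>0$ such that, for $0<\theta\le\theta_0$:*

*(a) every $\theta$-feasible deterministic policy costs at least $\mathcal J^*_\alpha+c\,\theta^{1/2}$;*

*(b) some $\theta$-feasible probabilistic policy costs at most $\mathcal J^*_\alpha+C\theta^{2/3}$.*

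The proof is in Appendix E. Part (a) uses Gaussian isoperimetry, as has been done for adversarial examples [21]. Part (b) combines the smoothing certificate of [12] with the fact that the injected noise has only a second-order nominal effect.

For small $\theta$, probabilistic feedback is therefore strictly better than all deterministic feedback, including discontinuous and history-dependent policies.

## 6. Numerical Example

Example 1 satisfies Assumptions 1–2 with $r=1$, $\lambda=5$, $H_1=5$, $S_{11}=\{0.8\}$ and $p(0.8)=0.2$. Table 1 evaluates (1) and (2) directly, without simulation.

**Table 1.** Price of robustness for $q=1$.

| $\theta$ | Best deterministic decision | Uniform randomization |
|---|---|---|
| $10^{-3}$ | 0.1107 | 0.0360 |
| $10^{-4}$ | 0.0325 | 0.0072 |
| $10^{-5}$ | 0.0101 | 0.0015 |

Among densities of variance $v$, the uniform one has the smallest supremum, namely $(12v)^{-1/2}$. Hence
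$$C_1=\min_{v>0}\{2.5v+5(12v)^{-1/2}\}=2.5\,(3/2)^{2/3}.$$
This is also the leading coefficient of (2). By Lemma 3, the uniform randomization is asymptotically optimal in this example.

For $q=2$ we have $\kappa_2^2=3/(5\sqrt5)$, and Theorem 3 gives
$$C_2=\min_{v>0}\{2.5v+5\kappa_2\sqrt{0.2}\,v^{-1/4}\}\approx2.228.$$
An Epanechnikov randomization of half-width about $0.944\,\theta^{2/5}$ is asymptotically optimal. Its price is about $2.228\,\theta^{4/5}$, while the deterministic price has order $\theta^{2/3}$.

## 7. Conclusions and Future Work

For a nondegenerate interior solution with a regular boundary, a small Wasserstein ambiguity changes the form of the optimal probabilistic decision. The nominal points are spread over a width of order $\theta^{q/(2q+1)}$, which lowers the price of robustness from order $\theta^{q/(q+1)}$ to order $\theta^{2q/(2q+1)}$. We determined how many points this requires and, for $q>1$, the sharp constant. For $q=1$, a corresponding separation holds for feedback policies with Gaussian input disturbances.

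Open problems include nominal solutions on the boundary of $\mathcal X$, the general sharp constant for $q=1$, and an explicit minimizer of (5) when the rank condition fails.

## Appendix A. Preparation for the Proofs of Theorems 1 and 2

Assumptions 1–2 hold and $1\le q<\infty$. Positive constants $c,C$ may change from line to line and do not depend on $\theta$ or $k$. Limits are taken as $\theta\to0$. By (4), $\theta^q=w^{2q+1}$.

By Fatou's lemma $\mathbb P$ is upper semicontinuous, so $\ell$ is lower semicontinuous. Compactness and Assumption 1 then give
$$\ell(x)\ge c\min_i|x-x^i|^2.\tag{7}$$
For feasible $\mu$, both terms on the right of (3) are nonnegative. If the excess cost tends to zero, the measures therefore concentrate at the $x^i$ and their slack tends to zero. This determines the limiting weights. Hence
$$\text{feasible measures with excess cost }o(1)\text{ converge weakly to }\textstyle\sum_i\pi_i\delta_{x^i}.\tag{8}$$

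For a pair $(i,j)$ write $\phi(\xi)=h_j(x^i,\xi)$ and $b(\xi)=\nabla_xh_j(x^i,\xi)$, with the indices suppressed. The compact sets
$$N_{ij}(t)=\{\xi\in\Xi:|\phi(\xi)|\le t,\ \bar h(x^i,\xi)\le t\}$$
decrease to $S_{ij}$ as $t\downarrow0$. Fix $t_0>0$ such that $\nabla\phi$ and $b$ do not vanish on $N_{ij}(t_0)$, for all $i,j$.

**Lemma 1.** *The following hold, with $x$ in a fixed small neighborhood of $x^i$.*

*(i) If $\xi\in\Xi$, $|\xi'-\xi|\le\delta\le1$ and $\bar h(x,\xi)\le0<h_j(x,\xi')$, then $-C\delta<h_j(x,\xi)\le0$ and $\xi\in N_{ij}(C\delta+C|x-x^i|)$.*

*(ii) The set $\{\xi\in N_{ij}(t_0):|h_j(x,\xi)|\le t\}$ has volume at most $Ct$.*

*(iii) Let $O$ be an open set on which $\nabla\phi\ne0$. For $G\in C_c(O\times\mathbb R)$,*
$$\frac1w\int G\big(\xi,\phi(\xi)/w\big)\,d\xi\to\int_{O\cap\{\phi=0\}}\int_{\mathbb R}G(\xi,t)\,dt\,\frac{d\sigma}{|\nabla\phi|}.$$
*This remains true for bounded, compactly supported Borel $G$ whose discontinuity set is null for the limit measure. For nonnegative, upper semicontinuous, compactly supported $G$, the limit superior is at most the right side.*

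*(iv) Let $Z\sim\nu_i$ have a continuous, compactly supported density, and let $v_w\to0$ in $\mathbb R^n$. Then*
$$Y=\big(h_j(x^i+w(Z+v_w),\xi)-\phi(\xi)\big)/w$$
*has density $\rho[\nu_i,b(\xi)](y)+o(1)$, uniformly in $y\in\mathbb R$ and $\xi\in N_{ij}(t_0)$.*

**Proof.** Part (i) follows from Lipschitz continuity of the $h_j$ on bounded sets.

For (ii), cover $N_{ij}(t_0)$ by finitely many boxes. Choose them so that, on each, one partial derivative of $h_j(x,\cdot)$ is bounded away from zero for all $x$ near $x^i$. Then apply Fubini's theorem.

For (iii), a partition of unity reduces the claim to a chart $\xi=\chi(\zeta,u)$ in which $\phi=u$. The left side becomes
$$\iint G(\chi(\zeta,wt),t)\,|\det D\chi(\zeta,wt)|\,d\zeta\,dt.$$
Dominated convergence applies, and $|\det D\chi(\zeta,0)|\,d\zeta=d\sigma/|\nabla\phi|$. The two extensions follow from the portmanteau theorem for vague convergence.

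For (iv), write $z=ub/|b|+z'$ with $z'\perp b$. On any fixed ball, $Y=|b|u+o(1)$ and $\partial_uY=|b|+o(1)$, uniformly. Change variables from $u$ to $Y$ and integrate over $z'$. Uniform continuity of the density of $Z$ gives the claim. ∎

Let $O_{ij}$ be the open set where $p>0$, $\nabla\phi\ne0$, $h_l(x^i,\cdot)<0$ for $l\ne j$, and $\bar h(x^{i'},\cdot)\ne0$ for $i'\ne i$. The hypersurfaces $S^\circ_{ij}=O_{ij}\cap\{\phi=0\}$ are pairwise disjoint. By Assumption 2, $S^\circ_{ij}$ has full $p\,d\sigma$-measure in $S_{ij}$.

Let $\Omega$ be the disjoint union of the sets $S^\circ_{ij}\times\mathbb R$, equipped with the measure $p\,d\sigma\,dt$. For $\psi\in C_c(\Omega)$ put
$$\langle\psi,\nu\rangle=\sum_{i,j}\pi_i\int\!\!\int_{S^\circ_{ij}}\psi\big(\xi,a_{ij}(\xi)^\top z\big)\,p\,d\sigma\,d\nu_i(z).$$

**Lemma 2.** *We have*
$$\mathcal E(\nu)=\sup\{\langle\psi,\nu\rangle:\psi\in C_c(\Omega),\ \|\psi\|_{L^q(\Omega)}<1\}.\tag{9}$$
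*The minimum in (5) is attained, and $0<C_q<\infty$.*

**Proof.** The map $\psi\mapsto\langle\psi,\nu\rangle$ is integration against a finite measure on $\Omega$. By duality and the density of $C_c$ in $L^q$, it is bounded in the $L^q$ norm exactly when that measure has a density in $L^{q'}(\Omega)$. Its norm is then the norm of that density. By uniqueness of disintegration, the density is $\pi_i\rho[\nu_i,a_{ij}(\xi)](t)$. This proves (9).

By (9), $F$ is weakly lower semicontinuous. Its sublevel sets are tight because $H_i\succ0$, so the minimum is attained. It is finite, since Gaussian measures give a finite value. It is positive, since the quadratic term vanishes only when all $\nu_i=\delta_0$, and then $\mathcal E=\infty$. ∎

**Lemma 3.** *Let $\mu_\theta$ be feasible with excess cost $O(w^2)$ along a sequence $\theta\to0$. Their rescalings are tight. Along any subsequence on which they converge weakly to $\nu$,*
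$$\liminf w^{-2}\Big(\int J\,d\mu_\theta-\mathcal J^*_\alpha\Big)\ge F(\nu).$$
*In particular, $\liminf\Delta_\infty(\theta)/w^2\ge C_q$.*

**Proof.** By (3), (7) and (8), the weights of the $r$ parts of $\mu_\theta$ tend to $\pi_i$, and the rescalings have bounded second moments. They are therefore tight. Since $\ell\ge0$ and $w^{-2}\ell(x^i+wz)\to\frac12z^\top H_iz$ locally uniformly,
$$\liminf w^{-2}\int\ell\,d\mu_\theta\ge\sum_i\frac{\pi_i}2\int z^\top H_iz\,d\nu_i.$$
By (3) and feasibility, it remains to prove $\liminf w^{-2}R_\theta(\mu_\theta)\ge\mathcal E(\nu)$.

**Step 1: A distribution in the ball.** Take fields $\Psi_{ij}\in C^1_c(O_{ij}\times\mathbb R;\mathbb R^s)$ with
$$I(\Psi):=\sum_{i,j}\int_{S^\circ_{ij}}\int|\Psi_{ij}(\xi,t)|^q\,p^{1-q}\,dt\,\frac{d\sigma}{|\nabla\phi|}<1.$$
Put $V(\xi)=\sum_{i,j}\Psi_{ij}(\xi,\phi(\xi)/w)$. For small $w$, the terms have disjoint supports of volume $O(w)$. On these supports $p\ge c$ and $|\operatorname{div}V|\le C/w$. Hence
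$$p_\tau=p-\tau w^2\operatorname{div}V,\qquad0\le\tau\le1,$$
are probability densities, and $p_\tau=p\,(1+O(w))$ on the support of $V$. Let $Q$ have density $p_1$.

The curve $p_\tau$ solves the continuity equation with velocity $v_\tau=w^2V/p_\tau$. For such a curve,
$$W_q(P_0,Q)\le\int_0^1\|v_\tau\|_{L^q(p_\tau)}\,d\tau.$$
For $q>1$ this is [19, Theorem 8.3.1]. For $q=1$ it follows from Kantorovich–Rubinstein duality and integration by parts. Lemma 1(iii) now gives
$$W_q(P_0,Q)^q\le(1+o(1))\,w^{2q}\int|V|^qp^{1-q}\,d\xi=(I(\Psi)+o(1))\,\theta^q.$$
So $Q\in\mathbb B_\theta$ for small $\theta$.

**Step 2: Its effect on a decision.** Let
$$\Gamma_w(x)=w^{-2}(P_0-Q)(A(x))=\int_{A(x)}\operatorname{div}V\,d\xi.$$
Step 1 gives $|\Gamma_w|\le C$ on all of $\mathcal X$.

Let $x=x^i+wz_w$ with $z_w\to z$. A term of $V$ with first index $i'\ne i$ contributes zero for small $w$, because the indicator of $A(x)$ is locally constant near its support. On the support of the term $(i,j)$, the set $A(x)$ is given by $\phi/w\le-b^\top z+o(1)$, uniformly. The divergence of that term is $w^{-1}\partial_t\Psi_{ij}\cdot\nabla\phi+O(1)$.

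Apply Lemma 1(iii). The $o(1)$ shift is negligible, since the strip $|t+b^\top z|\le\eta$ has limit measure $O(\eta)$ on compact sets. Integrating in $t$, and writing $\mathbf n=\nabla\phi/|\nabla\phi|$, we obtain
$$\Gamma_w(x^i+wz_w)\to\Gamma^i(z):=\sum_j\int_{S^\circ_{ij}}\Psi_{ij}(\xi,-b^\top z)\cdot\mathbf n\,d\sigma.$$
This holds for every convergent sequence $z_w$, and $\Gamma_w$ is uniformly bounded. The extended continuous mapping theorem therefore yields
$$\liminf w^{-2}R_\theta(\mu_\theta)\ge\lim\int\Gamma_w\,d\mu_\theta=\sum_i\pi_i\int\Gamma^i\,d\nu_i.\tag{10}$$

**Step 3: Optimizing the fields.** Let $\psi\in C_c(\Omega)$ with $\|\psi\|_q<1$. On $S^\circ_{ij}\times\mathbb R$ set
$$\Psi_{ij}(\xi,t)=p(\xi)\,\psi\big(\xi,-t/|\nabla\phi(\xi)|\big)\,\mathbf n(\xi).$$
Then $I(\Psi)=\|\psi\|_q^q<1$, and the right side of (10) equals $\langle\psi,\nu\rangle$.

Extend these fields continuously with compact support in $O_{ij}\times\mathbb R$. Approximate them uniformly by $C^1$ fields supported in a common compact set. Both $I(\Psi)$ and the right side of (10) are continuous under this approximation. Hence $\liminf w^{-2}R_\theta(\mu_\theta)\ge\langle\psi,\nu\rangle$, and (9) completes the proof. ∎

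## Appendix B. Proof of Theorem 1

Put $d=(\theta^q/k)^{1/(q+1)}$. If $k\le1/w$, then
$$w^2\le d\le\theta^{q/(q+1)},\qquad kd\le w.\tag{11}$$
We show that $cd\le\Delta_k\le Cd$ in this range. This suffices. Indeed, for $k>1/w$ we have $d\le w^2$, and Lemma 3 and monotonicity give
$$cw^2\le\Delta_\infty\le\Delta_k\le\Delta_{\lfloor1/w\rfloor}\le Cw^2.$$

**Step 1: Lower bound.** Choose a point of some $S^\circ_{ij}$. Use orthonormal coordinates $\xi=(\zeta,u)$ centered at this point, with the $u$-axis along $\nabla\phi$. By the implicit function theorem, there are a box $\mathcal B=\mathcal B'\times[-2u_0,2u_0]$ and neighborhoods $U_l$ of the $x^l$ such that:

- $p\ge c$ on $\mathcal B$;
- for $x\in U_i$, the set $A(x)\cap\mathcal B$ is given by $u\le G(x,\zeta)$, with $|G|<u_0$;
- for $x\in U_l$ with $l\ne i$, the box is contained in $A(x)$ or disjoint from it.

Let $\mu$ be feasible with at most $k$ points. We may assume that its excess cost is at most $d$. By (3), (7) and (8), $\mu(U_i)\ge\pi_i/2$, and the mass outside $\bigcup_lU_l$ is at most $Cd$.

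Let $\delta=\eta d$. Let $D$ be the union of the slabs
$$\{(\zeta,u)\in\mathcal B:G(x,\zeta)-\delta<u\le G(x,\zeta)\}$$
over the support points $x\in U_i$ of $\mu$. Then $P_0(D)\le Ck\delta$. Move the mass in $D$ by $\delta$ in the positive $u$-direction. It stays in $\mathcal B$. The resulting $Q$ satisfies $W_q(P_0,Q)^q\le Ck\delta^{q+1}\le\theta^q$, if $\eta$ is a small enough constant.

Each support point in $U_i$ gains violation probability at least $c\delta$, since its own slab becomes unsafe and no unsafe mass becomes safe. Points in $U_l$, $l\ne i$, are unaffected. Every remaining point loses at most $P_0(D)$. By (11),
$$R_\theta(\mu)\ge c\delta-Cd\,k\delta\ge(c-Cw)\delta.$$
By (3), the excess cost is at least $\lambda R_\theta(\mu)\ge cd$.

**Step 2: Upper bound for $k\le4$.** Call $x$ *$\delta$-vulnerable at $\xi$* if $\bar h(x,\xi)\le0<\bar h(x,\xi')$ for some $\xi'$ with $|\xi'-\xi|\le\delta$. For $x$ near $x^i$ and small $\delta$, Lemma 1(i)–(ii) show that these $\xi$ have $P_0$-measure at most $C\delta$. Markov's inequality gives $R_\theta(\delta_x)\le C\delta+(\theta/\delta)^q$. Taking $\delta=d_1:=\theta^{q/(q+1)}$ yields
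$$R_\theta(\delta_x)\le Cd_1\quad\text{uniformly for }x\text{ near }x^i.\tag{12}$$

If $r=1$, use the point $x^1+C'd_1\nabla\mathbb P(x^1)$. If $r=2$, transfer weight $C'd_1$ from $x^2$ to $x^1$. For large $C'$, the result is feasible by (12) and convexity of $R_\theta$. By (3), its excess cost is $O(d_1)=O(d)$.

**Step 3: Upper bound for $5\le k\le1/w$.** Let $K=\lfloor(k-1)/4\rfloor$, so that $k\le8K$. Draw $Z_1,\dots,Z_K$ independently from a symmetric, continuous, compactly supported density on $\mathbb R^n$. Let $\mu_i^\pm$ be uniform on the points $x^i\pm wZ_l$, and put
$$\mu=\sum_i\pi_i(\mu_i^++\mu_i^-)/2.$$
For every draw, $\int\ell\,d\mu\le Cw^2$. Also $|g(\mu)|\le Cw^2$, since the first-order terms cancel.

Fix one of the measures $\mu_i^\pm$, and let $f$ be its failure profile. Let $\xi\in\Xi$ and $\delta\le w$. By Lemma 1(i) and (iv), each of its points is $\delta$-vulnerable at $\xi$ with probability at most $C_0\delta/w$. This probability is zero unless $\xi\in N:=\bigcup_jN_{ij}(Cw)$. By Lemma 1(ii), $P_0(N)\le Cw$.

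For $l\ge0$, let $X_l(\xi)$ count the points that are $\min(2^ld,w)$-vulnerable at $\xi$. It is binomial, with mean
$$m_l\le C_02^lKd/w\le C_02^l.$$
Put $\beta=4C_0+2$. For all $\xi\in\Xi$ and $\xi'\in\mathbb R^s$,
$$K\big(f(\xi')-f(\xi)\big)\le\beta\frac{|\xi'-\xi|^q}{d^q}+X_0(\xi)+\sum_{l\ge1}\big(X_l(\xi)-\beta2^{l-1}\big)_+.\tag{13}$$
Indeed, if $|\xi'-\xi|>w$, the first term is at least $K$ by (11). If $|\xi'-\xi|\le d$, the left side is at most $X_0$. Otherwise use the $l$ with $2^{l-1}d<|\xi'-\xi|\le2^ld$.

For $X,a\ge0$ we have $(X-a)_+\le(e^X-1)e^{-a}$. Also $\mathbb Ee^{X_l}-1\le2m_le^{2m_l}$. Therefore
$$\mathbb E\big(X_l-\beta2^{l-1}\big)_+\le2C_02^le^{-2^l}Kd/w.$$
So the last two terms of (13) have total expectation at most $CKd/w$ on $N$, and they vanish elsewhere.

Integrate (13) against an optimal coupling of $P_0$ and any $Q\in\mathbb B_\theta$. This bounds $R_\theta(\mu_i^\pm)$ by a random variable whose expectation is at most
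$$\frac{\beta\theta^q}{Kd^q}+\frac{Cd}wP_0(N)\le Cd.$$
By convexity of $R_\theta$, some draw has $R_\theta(\mu)\le Cd$.

Finally, fix $x^\circ$ near $x^1$ with $\mathbb P(x^\circ)>1-\alpha$. By (12), $g(\delta_{x^\circ})-R_\theta(\delta_{x^\circ})\ge c$ for small $\theta$. Hence $(1-C'd)\mu+C'd\,\delta_{x^\circ}$ is feasible for large $C'$. It has at most $4K+1\le k$ points, and its excess cost is $O(d)$ by (3) and (11). ∎

## Appendix C. Proof of Theorem 2

By Lemma 3, both assertions follow once we show $\limsup\Delta_\infty/w^2\le C_q$.

**Step 1: Regularization.** Let $F(\nu)<\infty$. Conditioning each $\nu_i$ on a large ball multiplies the projected densities by at most a factor close to one. Convolution with a small continuous, compactly supported kernel does not increase their $L^{q'}$ norms, by Young's inequality. Both operations change the quadratic term arbitrarily little. Centering preserves $\mathcal E$ and does not increase the quadratic term.

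It therefore suffices to prove $\limsup\Delta_\infty/w^2\le F(\nu)$ when the $\nu_i$ are centered and have continuous, compactly supported densities.

**Step 2: The worst-case loss.** Let $\mu$ be the mixture of the laws of $x^i+w(Z_i+v_w)$, where $Z_i\sim\nu_i$, $v_w\to0$, and the weights tend to $\pi_i$. We claim that
$$R_\theta(\mu)\le(\mathcal E(\nu)+o(1))\,w^2.\tag{14}$$

Take a coupling $(\xi,\xi')$ with $\xi\sim P_0$ and $\mathbb E\delta^q\le\theta^q$, where $\delta=|\xi'-\xi|$. Put $\varepsilon=w^{(q-1)/(2q)}$, which tends to zero because $q>1$. By Markov's inequality,
$$\Pr\{\delta>\varepsilon w\}\le w^{2+(q-1)/2}=o(w^2).\tag{15}$$

Suppose $\delta\le\varepsilon w$. Let a point $x$ of the $i$-th component be safe at $\xi$ and violate constraint $j$ at $\xi'$. By Lemma 1(i), $\xi\in N_{ij}(Cw)$. By uniform continuity of $\nabla_\xi h_j$,
$$-\delta\big(|\nabla\phi(\xi)|+o(1)\big)<h_j(x,\xi)\le0.$$
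So the variable $Y$ of Lemma 1(iv) lies in an interval with right endpoint $-\phi(\xi)/w$ and length $(\delta/w)(|\nabla\phi|+o(1))=o(1)$.

Put
$$G_{ij}(\xi,t)=\pi_i|\nabla\phi(\xi)|\,\rho[\nu_i,b(\xi)](-t).$$
On $N_{ij}(t_0)\times\mathbb R$, this function is continuous and compactly supported. By Lemma 1(iv), uniformly in $\xi$ and $\xi'$,
$$f_\mu(\xi')-f_\mu(\xi)\le\frac\delta w\,T_w(\xi),\qquad T_w=\sum_{i,j}\big(G_{ij}(\cdot,\phi/w)+o(1)\big)\mathbf 1_{N_{ij}(Cw)}.\tag{16}$$

Each layer $N_{ij}(Cw)$ has volume $O(w)$. Two different layers overlap in volume $o(w)$. To see this, fix a small $t>0$. By Lemma 1(iii), the limit superior of the overlap volume divided by $w$ is at most
$$C\,\sigma\big(N_{ij}(t)\cap N_{i'j'}(t)\cap\{\phi=0\}\big).$$
As $t\downarrow0$, this tends to $C\sigma(S_{ij}\cap S_{i'j'})=0$.

In the same way, bound $\mathbf 1_{N_{ij}(Cw)}$ by $\mathbf 1_{N_{ij}(t)}$, apply Lemma 1(iii), and let $t\downarrow0$. Since $T_w$ is bounded, we obtain
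$$\limsup\frac1w\int T_w^{q'}\,dP_0\le\sum_{i,j}\int_{S_{ij}}\int G_{ij}(\xi,u)^{q'}\,du\,\frac{p\,d\sigma}{|\nabla\phi|}=\mathcal E(\nu)^{q'}.$$
The equality uses $G_{ij}(\xi,u)=\pi_i\rho[\nu_i,a_{ij}](-u/|\nabla\phi|)$.

By (15), (16) and Hölder's inequality,
$$\mathbb E\big[f_\mu(\xi')-f_\mu(\xi)\big]\le\theta w^{-1/q}\big(\mathcal E(\nu)+o(1)\big)+o(w^2).$$
The bound is uniform over couplings, and $\theta w^{-1/q}=w^2$. This proves (14).

**Step 3: Feasibility and cost.** Fix $\eta>0$. We arrange that
$$g(\mu)=(\mathcal E(\nu)+\eta)w^2.\tag{17}$$

If $r=2$, take $v_w=0$. The average of $\mathbb P$ over the $i$-th component tends to $\mathbb P(x^i)$. So (17) determines weights that tend to $\pi_i$.

If $r=1$, take $v_w=t\nabla\mathbb P(x^1)$. Since $\nu_1$ is centered, $g(\mu)=wt|\nabla\mathbb P(x^1)|^2+O(w^2)$, uniformly in $|t|\le1$. By continuity, (17) has a solution $t=O(w)$.

By (14) and (17), $\mu$ is feasible for small $\theta$. By (3) and Taylor's theorem, its excess cost is $(F(\nu)+\lambda\eta+o(1))w^2$. Letting $\eta\downarrow0$ completes the proof. ∎

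## Appendix D. Proof of Theorem 3

The function $\Sigma\mapsto(a^\top\Sigma a)^{-1/(2q)}$ is nonnegative and convex, with the value $+\infty$ allowed. An $L^{q'}$ norm of nonnegative convex functions is convex, so (6) is convex. Its objective is coercive, finite at $\Sigma_i=I$, and lower semicontinuous by Fatou's lemma. Hence it has a minimizer.

Let $\rho$ be a density with mean zero and variance one. By strict convexity,
$$\rho^{q'}\ge\rho_q^{q'}+q'\rho_q^{q'-1}(\rho-\rho_q),$$
with equality only where $\rho=\rho_q$. Since $(q-1)(q'-1)=1$, the function $\rho_q^{q'-1}$ is a positive multiple of $(2q+1-t^2)_+$. Outside the support of $\rho_q$ we have $\rho-\rho_q\ge0$, so
$$\int(2q+1-t^2)_+(\rho-\rho_q)\,dt\ge\int(2q+1-t^2)(\rho-\rho_q)\,dt=0.$$
By translation and scaling, every density of variance $v$ satisfies
$$\|\rho\|_{q'}\ge\kappa_qv^{-1/(2q)}.\tag{18}$$
Equality holds exactly for translated dilations of $\rho_q$.

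If $F(\nu)<\infty$, the $\nu_i$ have covariance matrices. By (18), $F(\nu)$ is at least the objective of (6) at these matrices. Equality holds exactly when the $\nu_i$ are centered and $\rho[\nu_i,a_{ij}(\xi)]$ is a dilation of $\rho_q$ almost everywhere. In particular, $C_q\ge\hat C_q$.

(a) The law of $Y_e$ is rotation invariant. For $1\le e<2q+1$, integrating out $e-1$ coordinates raises the exponent $q-(e+1)/2$ by $(e-1)/2$, giving $q-1$. For $e=2q+1$, a coordinate of the uniform law on the sphere has exponent $(e-3)/2=q-1$. In both cases every unit projection has density $\rho_q$.

Thus $B_iY_{e_i}$ is centered, has covariance $\Sigma_i$, and gives equality in (18) in every direction of positive variance. (If $e_i=0$, take $Z_i=0$.) Finiteness of (6) makes the directions of zero variance a null set. So these laws give $F=\hat C_q$, and $C_q=\hat C_q$. The last assertion follows from the equality condition above.

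(b) Let $A$ and $B$ be the two terms of (6) at its minimizer. At $\nu_i=\mathcal N(0,\tau\Sigma_i)$,
$$F(\nu)=\tau A+\gamma_q\tau^{-1/(2q)}B.$$
For $\tau=\tau_q$ this equals $\tau_q(A+B)=\tau_q\hat C_q$. For $q=2$, the squared $L^2$ norms of the normal density and of $\rho_2$ are $1/(2\sqrt\pi)$ and $3/(5\sqrt5)$, which gives the stated value. ∎

## Appendix E. Proof of Theorem 4

(a) Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [20] states that the open $\delta$-neighborhood $E^\delta$ of a Borel set $E$ satisfies
$$P_0(E^\delta)\ge\Phi\big(\Phi^{-1}(P_0(E))+\delta\big).$$
Let $c_\alpha>0$ be the minimum of $\Phi'$ on $[\Phi^{-1}(\alpha/2),\Phi^{-1}(\alpha)+1]$. Take $\theta$ so small that $\delta=\sqrt{\theta/c_\alpha}\le1$ and $\sqrt{c_\alpha\theta}\le\alpha/2$.

A $\theta$-feasible deterministic policy violates the constraint on a Borel set $E$ of disturbance sequences, with $P_0(E)\le\alpha$. We claim that
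$$P_0(E)\le\alpha-\sqrt{c_\alpha\theta}.$$
This is clear if $P_0(E)<\alpha/2$. Otherwise $P_0(E^\delta\setminus E)\ge c_\alpha\delta$. Choose a subset of $E^\delta\setminus E$ of measure exactly $c_\alpha\delta$. Send each of its points to the first point within distance $\delta$ in a fixed countable dense subset of $E$. This measurable transport costs at most $c_\alpha\delta^2=\theta$ and adds mass $\sqrt{c_\alpha\theta}$ to $E$. Feasibility gives the claim.

The function $\beta\mapsto\mathcal J^*_\beta$ is convex, since a coin at time zero can select between two policies. The cost of the policy is therefore at least
$$\mathcal J^*_{\alpha-\sqrt{c_\alpha\theta}}\ge\mathcal J^*_\alpha+\frac{\mathcal J^*_\alpha-\mathcal J^*_1}{1-\alpha}\sqrt{c_\alpha\theta}.$$

(b) Here $w=\theta^{1/3}$. Take a policy from the minimizing sequence with cost at most $\mathcal J^*_\alpha+w^2$. With probability $\eta$, use the strictly feasible policy instead. Call this mixture the base policy. Its nominal violation probability is at most $\alpha-\eta(\alpha-\alpha_0)$. Its cost is at most $\mathcal J^*_\alpha+w^2+C\eta$, and the second moment of its cost is at most $C$.

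Add $wZ_t$ to its input at time $t$, where $Z\sim\mathcal N(0,I)$ is independent of $\xi$ and of the seed. The base policy depends only on the states and its seed. By induction on $t$, the new state trajectory is that of the base policy driven by $v=\xi+wZ$.

Under $P_0$, the vector $v$ has law $\mathcal N(0,(1+w^2)I)$. Its chi-square divergence from $P_0$ is $(1-w^4)^{-s/2}-1=O(w^4)$. By the Cauchy–Schwarz inequality, every square-integrable function $U$ of the disturbance and the seed satisfies
$$|\mathbb EU(v)-\mathbb EU(\xi)|\le Cw^2\big(\mathbb EU(\xi)^2\big)^{1/2}.\tag{19}$$

Let $f(v)\in[0,1]$ be the violation probability of the base policy given the disturbance $v$. The new failure profile is $f_w(\xi)=\mathbb Ef(\xi+wZ)$. Its gradient is $w^{-1}\mathbb E[f(\xi+wZ)Z]$, so it is Lipschitz with constant $1/w$. With (19), every $Q\in\mathbb B_\theta$ satisfies
$$\int f_w\,dQ\le\alpha-\eta(\alpha-\alpha_0)+Cw^2+\theta/w.$$
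Since $\theta/w=w^2$, the new policy is $\theta$-feasible for $\eta=C'w^2$ with $C'$ large.

It remains to bound the cost. Let $\bar{\mathcal C}(v)$ and $D(v)$ be the values of $\mathcal C$ and $\nabla_u\mathcal C$ for the base policy driven by $v$. Let $M>0$ bound the norm of the Hessian in $u$. Since $\mathcal C\ge0$, a gradient step of length $1/M$ shows that $|D|^2\le2M\bar{\mathcal C}$. By Taylor's theorem, the new cost is at most
$$\mathbb E\,\bar{\mathcal C}(v)+\mathbb E\big[D(v)^\top wZ\big]+Msw^2/2.$$
Given $v$ and the seed, $wZ$ has mean $w^2v/(1+w^2)$. So the middle term is at most
$$w^2\big(2M\,\mathbb E\,\bar{\mathcal C}(v)\cdot\mathbb E|v|^2\big)^{1/2}.$$
By (19), $\mathbb E\,\bar{\mathcal C}(v)\le\mathcal J^*_\alpha+O(w^2)$. The new cost is therefore at most $\mathcal J^*_\alpha+O(\theta^{2/3})$. ∎
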